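# Aggregating many risks from few observations: Iman–Conover sums, regular factor copulas, and effective dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Iman–Conover method joins $d$ univariate samples of size $n$ by reordering them according to the ranks of a copula sample. This paper bounds the expected Kolmogorov error of the resulting sum distribution uniformly over all marginal distributions, for mutually independent i.i.d. marginal samples. The copula is a factor copula, and $d$ is replaced by an effective dimension $\Lambda\le d$, the exponent in a Hölder inequality for the factors. If the conditional densities are uniformly positive and uniformly bounded in $C^2$, the error is $O(\sqrt{\Lambda/n}\,\log^{7/2}n)$, which is sharp up to logarithms. Under weaker regularity it is $O(\Lambda n^{-c})$ for some $c>0$. The latter bound covers all Gauss copulas with smallest eigenvalue bounded away from zero, with $\Lambda$ of the order of the largest eigenvalue. For bounded $\Lambda$, one sample size thus serves arbitrarily many risks. This fails for general monotone aggregation functions, and it fails for sums of independent Clayton pairs.

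## 1 Introduction

Insurers and banks often model each risk separately and then join the samples through a copula chosen by experts. The number $d$ of risks can be comparable to the number $n$ of observations per risk, or much larger. A similar situation occurs in weather forecasting, where a few dozen scenarios are reordered at very many locations (Schefzik et al., 2013). Each of the $d$ empirical margins has an error, and these errors might accumulate. One therefore needs to know how large $n$ must be before the distribution of the total can be trusted.

### Iman–Conover: results for a fixed number of risks

The method of Iman and Conover (1982) permutes each marginal sample so that its ranks match those of a simulated copula sample. It is also the building block of hierarchical aggregation (Arbenz et al., 2012; Tibiletti et al., 2026).

Mainik (2015) proved that the empirical distribution $G_n^*$ of the row sums converges uniformly to the true sum distribution $G$ if the copula is absolutely continuous. He obtained the rate $O_{\mathrm P}(n^{-1/2})$ for bounded copula densities, bivariate Clayton copulas, and bivariate Gauss copulas with non-negative correlation. His argument works for every monotone aggregation function. For bounded densities it costs a factor $d$ times the supremum of the density, and this supremum typically grows exponentially in $d$.

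Central limit theorems are available for related estimators with rectangles, smooth integrands, or integrands of bounded variation (Packham and Schmidt, 2010; Aistleitner et al., 2012; Segers, 2012; Radulović et al., 2017). They also keep $d$ fixed. Bücher and Pakzad (2024) let $d$ grow, but study margins of fixed dimension of the empirical copula, whereas a sum involves all coordinates.

### Challenge and contribution: bounds that do not involve $d$

We consider copulas whose components are conditionally independent given latent factors. The dependence among the factors is measured by an effective dimension $\Lambda$. One can always take $\Lambda=d$. If the factors are built from independent sources, each affecting at most $m$ risks, one can take $\Lambda=m$. For Gaussian factors one can take the largest eigenvalue of their correlation matrix.

Let the marginal samples be i.i.d. and mutually independent. For uniformly positive and smooth conditional densities, Theorem 4.2 gives
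$$
\mathrm E\|G_n^*-G\|_\infty\le K\sqrt{\Lambda/n}\,\log^{7/2}n .
$$
The constant depends neither on $d$ nor on the margins. These may be discrete, lack all moments, and live on unrelated scales. Proposition 3.2 gives a matching lower bound up to logarithms. For bounded $\Lambda$, reordering thus attains, up to logarithms, the worst-case accuracy of $n$ joint observations, however large $d$ is.

Theorem 4.1 gives the bound $K\Lambda n^{-c}$ under weaker regularity. It applies to Gauss copulas with correlations of either sign, with constants depending only on a positive lower bound for the eigenvalues. To our knowledge, no published bound for the Iman–Conover sum distribution under dependence is uniform in both $d$ and the margins.

### Why the sum is special

No such bound holds for all monotone aggregation functions (Proposition 3.1), so the proof must use additivity. It has three steps.

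First, the indicator of $\{X_1+\dots+X_d\le t\}$ is approximated by a mixture of products of univariate functions. The total weight of the mixture is polynomial in the accuracy and free of $d$. This combines the separation of large and small summands from Kolmogorov (1956; cf. Arak and Zaitsev, 1988) with the integer-weight Fourier argument of Gopalan et al. (2018).

Second, reordering changes the expectation of such a product only slightly. The reason is that each synthetic coordinate has exactly the right distribution. These two steps give a polynomial rate.

Third, the effect of reordering is multiplied by a complex parameter. The maximum principle then reduces the polynomial loss of the first step to a logarithmic one. This is similar in spirit to the polynomial method of Chen et al. (2024).

### Structure of the paper

Section 2 defines the model and describes the law of two synthetic rows. Section 3 shows what cannot be achieved. Section 4 proves the upper bounds. Section 5 treats examples, including Gauss copulas, and Section 6 concludes.

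## 2 Factor copulas and sample reordering

Let $Z_1,\dots,Z_d$ be random elements, called *factors*. They may be dependent or even coincide. Their *effective dimension* is at most $\Lambda\ge1$ if
$$
\mathrm E\prod_{i=1}^d f_i(Z_i)\le\prod_{i=1}^d\big(\mathrm E f_i(Z_i)^\Lambda\big)^{1/\Lambda}\quad\text{for all measurable }f_i\ge0. \tag{H}
$$

**Remark 2.1.**

(a) By Hölder's inequality, (H) always holds with $\Lambda=d$.

(b) It holds if each $Z_i$ is a function of some members of a finite independent family, and each member is used by at most $\Lambda$ of the $Z_i$ (Finner, 1992).

(c) It holds if $Z$ is a Gaussian vector whose correlation matrix has largest eigenvalue at most $\Lambda$ (Chen et al., 2015, Theorem 1).

(d) If $Z^{(1)},\dots,Z^{(n)}$ are independent copies of $Z$, then the columns $(Z_i^{(1)},\dots,Z_i^{(n)})$ satisfy (H) with the same $\Lambda$. To see this, integrate out one copy at a time.

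(e) Apply (H) to $e^{sf_i}$ with bounded centred $f_i$ and let $s\to0$. By approximation, all square integrable real or complex $f_i$ satisfy
$$
\operatorname{Var}\sum_i f_i(Z_i)\le\Lambda\sum_i\operatorname{Var}f_i(Z_i). \tag{1}
$$

Let $E$ be $(0,1)$ or $(0,1)^2$. Integrals without a specified measure are Lebesgue integrals, and $|B|$ is the Lebesgue measure of a set $B$. A *kernel* is a jointly measurable random probability density $p$ on $E$ with $\mathrm Ep(u)=1$ for almost all $u$. A family $r=(r_1,\dots,r_d)$ of kernels, with $r_i$ a function of $Z_i$, defines a probability measure on $E^d$ by
$$
Q_rf:=\mathrm E\int_{E^d}f(u)\prod_i r_i(u_i)\,\mathrm du .
$$
For $E=(0,1)$ this is a *factor copula* (cf. Krupskii and Joe, 2013).

We use the following conditions on a kernel $p$, with a constant $L\ge2$:
$$
\mathrm E\Big|\int gp\Big|^2\le\Big(1-\frac1L\Big)\int|g|^2\quad\text{whenever }\int g=0, \tag{R1}
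$$
$$
\mathrm E\int p^{2+1/L}\le L, \tag{R2}
$$
$$
\mathrm E\int_{\mathbb R}|p(u+x)-p(u)|\,\mathrm du\le L|x|^{1/L}\quad\text{for all }x. \tag{R3}
$$
In (R3), $p$ is extended by zero outside $(0,1)$. A kernel satisfying (R1) and (R2) is called *$L$-admissible*. This property is preserved when $L$ increases, and it passes from a kernel on the square to its two marginal kernels. A kernel with values in $[1/L,L]$ is $L^2$-admissible. Indeed, the variance of $g$ under $p$ is at least $1/L$ times its variance under Lebesgue measure.

The stronger condition is
$$
p\in C^2[0,1],\qquad 1/L\le p\le L,\qquad |p'|\le L,\qquad|p''|\le L. \tag{S}
$$
It implies (R1)–(R3) with a larger constant. Throughout, $K$ and $c$ are positive constants that depend only on $L$ and may change from line to line.

Now let $C=Q_p$ be a factor copula with factors $Y_i$ and kernels $p_i(\cdot\mid Y_i)$. Let $q_i$ be the quantile function of an arbitrary margin $F_i$, and put
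$$
S(u):=\sum_iq_i(u_i),\qquad G(t):=Q_p\{S\le t\}.
$$
The data are $q_i(V_i^{(k)})$, where all $V_i^{(k)}$, $i\le d$, $k\le n$, are independent and uniform on $(0,1)$. Independently of the data, draw i.i.d. pairs $(Y^{(k)},U^{(k)})$ from the factor model. Let $R_i^{(k)}$ be the rank of $U_i^{(k)}$ in column $i$, and let $V_i^{(a:n)}$ denote order statistics. The Iman–Conover estimator is
$$
G_n^*(t):=\frac1n\sum_{k=1}^n1\{S(W^{(k)})\le t\},\qquad W_i^{(k)}:=V_i^{(R_i^{(k)}:n)} . \tag{2}
$$
The rows $W^{(k)}$ are exchangeable, and each $W_i^{(k)}$ is uniform. The algorithm itself does not use the factors.

The proofs need only the joint law of two rows. Write $\mathbf Y_i:=(Y_i^{(1)},\dots,Y_i^{(n)})$ and $\mathbf Y:=(\mathbf Y_i)_{i\le d}$. The pair $(U^{(1)},U^{(2)})$ has law $Q_{r^0}$, where
$$
r_i^0(u_1,u_2):=p_i(u_1\mid Y_i^{(1)})\,p_i(u_2\mid Y_i^{(2)}).
$$

Let $n\ge3$, let $x$ be a set of $n-2$ points in $(0,1)$, and let $a=(a_1,a_2)$ be a pair of distinct ranks. Denote by $J_a(x)$ the set of $u\in(0,1)^2$ whose coordinates receive the ranks $a$ when added to $x$. Let $\beta_a$ be the density of $(V_1^{(a_1:n)},V_1^{(a_2:n)})$, and put
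$$
T_xg:=\sum_a\beta_a\int_{J_a(x)}g .
$$
This is a positive contraction of $L^1$. For an i.i.d. uniform sample $x$, put $\omega_a(w):=\mathrm P(w\in J_a(x))$ and $\bar Tg:=\mathrm ET_xg$. Ranks and order statistics of a uniform sample are independent, so
$$
\beta_a=n(n-1)\,\omega_a\le n^2. \tag{3}
$$

**Lemma 2.2.**

(a) *For each $w\in(0,1)^2$ with $w_1\ne w_2$ there is a random point $\tilde w$ such that $\bar Tg(w)=\mathrm Eg(\tilde w)$ for all $g$, and $|\mathrm E\tilde w-w|+\mathrm E|\tilde w-w|^2\le K/n$.*

(b) *The pair $(W^{(1)},W^{(2)})$ has law $Q_r$, with factors $\mathbf Y_i$ and kernels*
$$
r_i:=\mathrm E[T_{x_i}r_i^0\mid\mathbf Y_i],\qquad x_i:=\{U_i^{(3)},\dots,U_i^{(n)}\}.
$$
*Moreover, $r_i^1:=\mathrm E[r_i\mid Y^{(1)},Y^{(2)}]=\bar Tr_i^0$.*

*Proof.* By (3), $\bar Tg(w)=\sum_a\omega_a(w)\int g\beta_a$. So draw $a$ with probabilities $\omega_a(w)$, and then draw $\tilde w$ from $\beta_a$. The rank $a_j$ is a $\mathrm{Bin}(n-2,w_j)$ variable plus $1$ or $2$. Given $a$, the coordinate $\tilde w_j$ has mean $a_j/(n+1)$ and variance at most $1/n$. This proves (a).

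Given $\mathbf Y$, the columns of $W$ are independent, and the law of column $i$ depends only on $\mathbf Y_i$. Given also $x_i$, its first two entries have density $T_{x_i}r_i^0$. Unconditionally, $x_i$ is an i.i.d. uniform sample independent of $Y^{(1)},Y^{(2)}$. This gives the formula for $r_i^1$, and $\mathrm Er_i=\bar T1=1$. ∎

## 3 Complexity of the problem

Two of the examples below use the *sign kernel* $p(u\mid Y)=1+Y(u-\frac12)$, where $Y=\pm1$ with equal probabilities. It satisfies (S) with $L=2$. Within one column, direct integration gives $\mathrm E[U-\frac12\mid Y]=Y/12$ and, for $l\ne k$,
$$
\mathrm P(U^{(l)}<U^{(k)}\mid\mathbf Y)=\tfrac12+(Y^{(k)}-Y^{(l)})/12.
$$
Summing over $l$ and writing $\bar Y:=n^{-1}\sum_lY^{(l)}$, we obtain
$$
\mathrm E\big[W^{(k)}-\tfrac12\mid\mathbf Y\big]=\frac{n\,(Y^{(k)}-\bar Y)}{12(n+1)} . \tag{4}
$$

The first result shows that a bounded effective dimension is not enough by itself.

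**Proposition 3.1.** *Let $C$ consist of $d/2$ independent pairs.*

(a) *Suppose that the two members of each pair share one sign factor, and that the margins are uniform. Replace the sum by the monotone function $\Psi(x)=\sum_jx_{2j-1}x_{2j}$ on $[0,1]^d$. Then the expected Kolmogorov error tends to $1$ as $d/n^2\to\infty$.*

(b) *Suppose that each pair has the same copula $C_2$, with $C_2(x,x)/x\to\tau>0$ as $x\to0$. Then there are margins for which the sum satisfies $\liminf\mathrm E\|G_n^*-G\|_\infty\ge e^{-1}(e^{\tau/2}-1)$ as $d/n\to\infty$.*

*Proof.* Part (a). The covariance within a true pair is $1/144$. By (4), within a synthetic pair it is $n(n-1)/(144(n+1)^2)$. Hence the means of $\Psi(U^{(1)})$ and $\Psi(W^{(1)})$ differ by at least $d/(288n)$. Both variances are at most $d$. Apply Chebyshev's inequality at the midpoint of the means.

Part (b). Take $q_i(u)=-1\{u\le1/d\}$. The true sum is zero with probability
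$$
\big(1-2/d+C_2(1/d,1/d)\big)^{d/2}\to e^{-1+\tau/2}.
$$
For a synthetic row,
$$
\mathrm P(W_1\le1/d,\,W_2\le1/d)\le\mathrm P(W_1\le1/d)\,\mathrm P(V_2^{(1:n)}\le1/d)\le n/d^2 .
$$
So its sum is zero with probability tending to $e^{-1}$. ∎

Part (b) applies to Clayton pairs with parameter $\theta>0$, for which $\tau=2^{-1/\theta}$. With one gamma frailty per pair they form a factor copula with $\Lambda=2$. Some condition on the kernels is therefore necessary.

Next we show that the effective dimension must enter the error.

**Proposition 3.2.** *There is an absolute constant $c>0$ with the following property. For all $n\ge2$ and $1\le\Lambda\le n$, some factor copula satisfying (H), and (S) with $L=2$, gives*
$$
\mathrm E\|G_n^*-G\|_\infty\ge c\sqrt{\Lambda/(n\log n)}
$$
*for uniform margins.*

*Proof.* For $d=1$, $G_n^*$ is an ordinary empirical distribution function, with expected error at least $c/\sqrt n$. So we may assume that $\Lambda/\log n$, and hence $n$, exceeds a large absolute constant.

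Let $d=\lfloor\Lambda\rfloor$ risks share one sign factor, and subtract $d/2$ from all sums. Put $b:=3\sqrt{d\log n}$, which is less than $d/12$, and
$$
g(s):=(s-d/12)\,1\{|s-d/12|\le b\}.
$$

The event $n^{-1/2}\le\bar Y\le2n^{-1/2}$ has probability at least $c$. On this event, (4) shows that the conditional mean of the $k$-th row sum is within $\sqrt d$ of $dY^{(k)}/12$. By Hoeffding's inequality, the row sum is within $b$ of $dY^{(k)}/12$ with conditional probability at least $1-2n^{-8}$.

At least half of the rows have $Y^{(k)}=1$, and their conditional means are at most $d/12-d/(12\sqrt n)$. Thus
$$
\mathrm E\Big[\int g\,\mathrm dG_n^*\Bigm|\mathbf Y\Big]\le-\frac d{24\sqrt n}+O(n^{-7}).
$$
The same concentration argument gives $\int g\,\mathrm dG=O(n^{-7})$. Since $g$ has total variation $4b$, the two integrals differ by at most $4b\|G_n^*-G\|_\infty$. The claim follows. ∎

## 4 Convergence results

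In both theorems, $C$ is a factor copula whose factors satisfy (H), and $G_n^*$ is the estimator (2), built from mutually independent i.i.d. marginal samples.

**Theorem 4.1.** *Assume that all $p_i$ satisfy (R1)–(R3). There are $K,c>0$, depending only on $L$, such that for all $d\ge1$, all $n\ge2$ and all margins,*
$$
\mathrm E\|G_n^*-G\|_\infty\le K\Lambda\,n^{-c}.
$$

**Theorem 4.2.** *Assume that all $p_i$ satisfy (S). There is $K$, depending only on $L$, such that for all $d\ge1$, all $n\ge2$ and all margins,*
$$
\mathrm E\|G_n^*-G\|_\infty\le K\sqrt{\Lambda/n}\,\log^{7/2}n .
$$

We state four auxiliary results, which are proved in Section 4.1. In the first three, the factors are arbitrary subject to (H).

For $f:E^d\to\mathbb C$, let $\|f\|_\otimes$ be the infimum of the total variation of $\mu$ over all representations
$$
f(u)=\int\prod_{i=1}^df_{i,\theta}(u_i)\,\mu(\mathrm d\theta),\qquad|f_{i,\theta}|\equiv1,
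$$
with a complex measure $\mu$ and jointly measurable $f_{i,\theta}$. This norm is submultiplicative.

**Lemma 4.3.** *Let $q_1,\dots,q_d$ be measurable real functions, let $H$ be $(-\infty,t)$ or $(-\infty,t]$, and let $0<\delta\le1/(2\Lambda)$. There is a function $f:(0,1)^d\to[0,1]$ with $\|f\|_\otimes\le\delta^{-K}$ such that*
$$
Q_p\,|f-1_H(S)|\le K\delta
$$
*simultaneously for all families $p$ of $L$-admissible kernels.*

**Lemma 4.4.** *Let $r,r'$ be families of $L$-admissible kernels with $\mathrm E\|r_i-r_i'\|_2^2\le\varepsilon^2\le1$ for all $i$. Then*
$$
|Q_rf-Q_{r'}f|\le K\Lambda\sqrt\varepsilon\,\|f\|_\otimes .
$$

For bounded perturbations, the norm can be replaced by its logarithm.

**Lemma 4.5.** *Let $r$ be a family of kernels with values in $[1/L,L]$. Let $D_i$ be real functions on $E$, depending on $Z_i$, with $\int D_i=0$, $\mathrm ED_i=0$ and $|D_i|\le\varepsilon$. Suppose that $\|f\|_\otimes\le M$, where $M\ge e$, and that $|Q_{r'}f|\le3$ for all families $r'$ with values in $[1/(2L),2L]$. If*
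$$
\Delta:=\sqrt\Lambda\,\varepsilon\log M\le1/(12L^2),
$$
*then $|Q_{r+D}f-Q_rf|\le K\Delta$. If, in addition, the polynomial $z\mapsto Q_{r+zD}f$ has derivative zero at $z=0$, the bound improves to $K\Delta^2$.*

The last lemma concerns the kernels of Lemma 2.2. Put $\varepsilon_n:=n^{-1/2}\log^{3/2}n$.

**Lemma 4.6.**

(a) *Under (R1)–(R3), $\mathrm E\|r_i-r_i^0\|_2^2\le Kn^{-c}$. For $n\ge K$, both $r_i$ and $r_i^0$ are $K$-admissible.*

(b) *Under (S), $\|r_i^1-r_i^0\|_\infty\le K/n$. For each $b>0$ there is $K_b$, depending only on $L$ and $b$, such that*
$$
\mathrm P\big(\|r_i-r_i^1\|_\infty>K_b\varepsilon_n\big)\le K_bn^{-b}.
$$

*Proof of Theorem 4.1.* In both proofs we may assume that $n$ exceeds a constant depending on $L$. We identify distribution functions with their measures.

Let $N=2^J\ge4$. Take the open and closed lower half-lines ending at the quantiles of $G$ of orders $2j/N$, $0<j<N/2$. Add $\emptyset$ and $\mathbb R$ and, allowing repetitions, arrange these sets as $\emptyset=H_0\subset\dots\subset H_N=\mathbb R$. By monotonicity,
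$$
\|G_n^*-G\|_\infty\le2/N+\max_j|G_n^*(H_j)-G(H_j)|.
$$
For $0\le l<J$, let $\mathcal P_l$ be the partition into the sets $H_{j2^l}\setminus H_{(j-1)2^l}$. Each $H_j$ with $j<N$ is a disjoint union that uses at most one set from each $\mathcal P_l$. Define
$$
g_l(u,v):=\sum_{I\in\mathcal P_l}\big(1_I(S(u))-G(I)\big)\big(1_I(S(v))-G(I)\big).
$$
Then $|g_l|\le2$ and $Q_{r^0}g_l=0$. Exchangeability of the rows gives
$$
\mathrm E\sum_{I\in\mathcal P_l}\big(G_n^*(I)-G(I)\big)^2\le2/n+|Q_rg_l|.
$$
Consequently,
$$
\mathrm E\|G_n^*-G\|_\infty\le\frac2N+\sum_{l<J}\Big(\frac2n+|Q_rg_l-Q_{r^0}g_l|\Big)^{1/2}. \tag{5}
$$

Write each $1_I$ as a difference of two $1_{H_j}$, and replace each $1_{H_j}(S)$ by its approximation from Lemma 4.3. This turns $g_l$ into a function $\tilde g_l$ of the $d$ variables $(u_i,v_i)$ such that
$$
\|\tilde g_l\|_\otimes\le N\delta^{-K},\qquad Q_{r'}|\tilde g_l-g_l|\le KN\delta . \tag{6}
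$$
The second bound holds for every family $r'$ that is admissible with a given constant depending on $L$. By Lemma 4.6(a) and Remark 2.1(d), this includes $r$ and $r^0$.

Take $\delta=n^{-\gamma}$ and $\delta^{-1/2}\le N<2\delta^{-1/2}$. If $\delta>1/(2\Lambda)$, the error is trivially at most $2\Lambda n^{-\gamma}$. Otherwise (6), Lemma 4.4 and Lemma 4.6(a) give
$$
|Q_rg_l-Q_{r^0}g_l|\le K\delta^{1/2}+K\delta^{-K}n^{-c},
$$
with $K,c$ independent of $\gamma$. For small $\gamma=\gamma(L)$ this is at most $K\delta^{1/2}$. Then (5) is at most $Kn^{-\gamma/4}\log n$. ∎

*Proof of Theorem 4.2.* We may assume $\Lambda\le n/\log^7n$, since the error is at most $1$. Use (5) and (6) with $n\le N<2n$ and $\delta=n^{-3}$. Choose the admissibility constant in (6) so that it covers $r$ and all kernels with values in $[1/(4L^2),4L^2]$.

Fix $l$ and put $f:=\tilde g_l$. Then $\|f\|_\otimes\le n^K$. For all families $r'$ just mentioned,
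$$
|Q_{r'}f-Q_{r'}g_l|\le Kn^{-2},\qquad\text{and hence}\qquad|Q_{r'}f|\le3 .
$$
We pass from $r^0$ to $r$ in three steps.

First, Lemma 4.5 with the perturbation $r^1-r^0$ and Lemma 4.6(b) give
$$
|Q_{r^1}f-Q_{r^0}f|\le K\sqrt\Lambda\,n^{-1}\log n .
$$

Second, let $B_i$ be the event $\|r_i-r_i^1\|_\infty\le K_b\varepsilon_n$, with $b=b(L)$ chosen below. Put
$$
D_i:=(r_i-r_i^1)1_{B_i}-\mathrm E\big[(r_i-r_i^1)1_{B_i}\mid Y_i^{(1)},Y_i^{(2)}\big],\qquad r_i^2:=r_i^1+D_i .
$$
Then $\int D_i=0$ and $|D_i|\le2K_b\varepsilon_n$. For large $n$, the kernels $r_i^1$ and $r_i^2$ take values in $[1/(2L^2),2L^2]$.

The rows of $\mathbf Y$ are independent, so $\mathrm E[D_i\mid Y^{(1)},Y^{(2)}]=0$. Every $r_j^1$ is a function of $Y^{(1)},Y^{(2)}$. Therefore
$$
\frac{\mathrm d}{\mathrm dz}Q_{r^1+zD}f\Big|_{z=0}=\sum_i\mathrm E\int f\,D_i\prod_{j\ne i}r_j^1=0 .
$$
The second part of Lemma 4.5 yields
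$$
|Q_{r^2}f-Q_{r^1}f|\le K\Lambda\varepsilon_n^2\log^2n=K\Lambda n^{-1}\log^5n .
$$

Third, $r_i-r_i^2$ equals $(r_i-r_i^1)1_{B_i^c}$ minus its conditional mean. By (3), $|r_i-r_i^1|\le n^2$, so $\mathrm E\|r_i-r_i^2\|_2^2\le K_bn^{4-b}$. The bound $n^K$ on $\|f\|_\otimes$ does not depend on $b$. For large $b$, Lemma 4.4 thus gives $|Q_rf-Q_{r^2}f|\le K/n$.

Altogether $|Q_rg_l-Q_{r^0}g_l|\le K\Lambda n^{-1}\log^5n$. Insert this into (5) and use $J\le K\log n$. ∎

The same lemmas control the effect of a misspecified copula.

**Corollary 4.7.**

(a) *Both theorems hold for every aggregation function $\sum_i\psi_i(x_i)$ with measurable $\psi_i$.*

(b) *Let two factor copulas have the same factors, satisfying (H). Let their kernels take values in $[1/L,L]$ and differ by at most $\varepsilon\le1$ in supremum norm. For any common margins, their sum distributions satisfy*
$$
\|G-G'\|_\infty\le K\sqrt\Lambda\,\varepsilon\log(2\Lambda/\varepsilon).
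$$

*Proof.* For (a), replace $q_i$ by $\psi_i\circ q_i$ in $S$. The proofs do not use monotonicity of $q_i$. For (b), apply Lemma 4.3 with $\delta=\varepsilon/(2\Lambda)$, and then Lemma 4.5. If the restriction on $\Delta$ fails, the bound is trivial. ∎

### 4.1 Proofs of auxiliary results

*Proof of Lemma 4.3.* After shifting $H$, we may assume that each $q_i$ has median zero. Write $X_i:=q_i(U_i)$ with $U\sim Q_p$. Put $\alpha:=1-2/(2+1/L)$. By (R2) and Hölder's inequality,
$$
\mathrm E\Big(\int_Bp_i\Big)^2\le L|B|^{1+\alpha}\quad\text{for all Borel sets }B. \tag{7}
$$
Define $A,\eta,\zeta$ by
$$
A=\delta^{-2},\qquad\eta^\alpha=\delta^6,\qquad\zeta^\alpha=\eta^2\delta^9 .
$$

*Step 1: choice of a scale.* Put $a_i:=\int\min(1,q_i^2/h^2)$. If $\sum_i|\{q_i\ne0\}|>A$, choose $h>0$ with $\sum_ia_i=A$. Otherwise put $h=0$, and read $\min(1,|x|/h)$ and its square as $1\{x\ne0\}$. In both cases $\sum_ia_i\le A$. We claim that
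$$
\mathrm P(|S-t|\le2h)\le K\delta\qquad\text{if }h>0. \tag{8}
$$

Let $X_i'$ be a conditionally independent copy of $X_i$ given $Z$, and put
$$
v_i:=\mathrm E\big[\min(1,(X_i-X_i')^2/h^2)\mid Z\big],\qquad v:=\sum_iv_i.
$$
The concentration inequality of Esseen (1968) says that, given $Z$, the sum $S$ lies in any fixed interval of length $h$ with probability at most $Kv^{-1/2}$.

The functions $\min(1,x^2)$ and $\int_0^1(1-\cos\theta x)\,\mathrm d\theta$ are comparable up to absolute constants. For $g=\exp(\mathrm i\theta q_i/h)$, condition (R1) gives
$$
1-\mathrm E\Big|\int gp_i\Big|^2\ge\frac1L\Big(1-\Big|\int g\Big|^2\Big).
$$
Integrating over $\theta\in[0,1]$ yields
$$
\mathrm Ev_i\ge c\iint\min\big(1,(q_i(u)-q_i(u'))^2/h^2\big)\,\mathrm du\,\mathrm du'\ge\frac c2\,a_i,
$$
where the last step uses the zero median. Since $0\le v_i\le1$, (1) gives $\operatorname{Var}v\le\Lambda\,\mathrm Ev$. Hence $\mathrm P(v<\mathrm Ev/2)\le K\Lambda/A\le K\delta$, and (8) follows.

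*Step 2: rounding the large summands.* Call $X_i$ *large* if $|X_i|>h$. Define
$$
\Pi_Z(I):=\sum_i\mathrm P(X_i\in I,\ |X_i|>h\mid Z),\qquad\Pi:=\mathrm E\,\Pi_Z .
$$
The measure $\Pi$ does not depend on $p$ and has mass at most $A$. Choose points $\xi_1<\dots<\xi_m$, with $1\le m\le A/\zeta+1$, such that each of the $m+1$ complementary open intervals has $\Pi$-mass at most $\zeta$.

For each such interval $I$, (1) and (7) give $\operatorname{Var}\Pi_Z(I)\le\Lambda L\zeta^\alpha\Pi(I)$. Hence $\Pi^*:=\max_I\Pi_Z(I)$ satisfies
$$
\mathrm E\,\Pi^*\le\zeta+(\Lambda L\zeta^\alpha A)^{1/2}\le K\eta\delta^3 . \tag{9}
$$

If $X_i$ is large and at most $\xi_m$, let $X_i^+$ be the smallest $\xi_j\ge X_i$. Otherwise let $X_i^+:=X_i$. Put $S^+:=\sum_iX_i^+$, so that $S^+\ge S$.

For $h=0$, let $\Theta:=1_H$. For $h>0$, let $\Theta$ equal $1$ up to $t-2h$, equal $0$ from $t-h$ on, and be linear in between. In both cases $\Theta$ is non-increasing and
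$$
|\Theta(x+y)-\Theta(x)|\le\min(1,|y|/h).
$$
We claim that
$$
\mathrm E[\Theta(S)-\Theta(S^+)]\le K\delta . \tag{10}
$$

Condition on $Z$. Round each summand independently with probability $\theta\in[0,1]$. Let $S^\theta$ be the resulting sum, and let $S^\theta_{-i}$ be that sum without its $i$-th term. With the independent copies $X_i'$,
$$
-\frac{\mathrm d}{\mathrm d\theta}\mathrm E[\Theta(S^\theta)\mid Z]=\sum_i\mathrm E\big[\Theta(S^\theta_{-i}+X_i')-\Theta(S^\theta_{-i}+(X_i')^+)\mid Z\big]. \tag{11}
$$
For every fixed $y$,
$$
\sum_i\mathrm E\big[\Theta(y+X_i')-\Theta(y+(X_i')^+)\mid Z\big]\le\Pi^*, \tag{12}
$$
because the decrements of $\Theta(y+\cdot)$ over the grid intervals add up to at most $1$. All terms in (12) are non-negative. In particular, each single term of (11) is at most $\Pi^*$. We use this bound for the at most $A/\eta$ indices with $a_i>\eta$.

For the remaining indices, replace $S^\theta_{-i}$ by $S^\theta$. By (12), the modified terms have total at most $\Pi^*$. The replacement changes term $i$ by at most
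$$
2\,\mathrm P(|X_i|>h\mid Z)\;\mathrm E[\min(1,|X_i|/h)\mid Z].
$$
By (7) and the Cauchy–Schwarz inequality, this has expectation at most $2\sqrt L\,a_i^{1+\alpha/2}$. So the expectation of (11) is at most
$$
(1+A/\eta)\,\mathrm E\,\Pi^*+2\sqrt L\,A\eta^{\alpha/2}\le K\delta,
$$
by (9). Integration over $\theta$ proves (10).

*Step 3: Fourier representation.* Let $N_j$ count the large summands with $X_i^+=\xi_j$, and let $S_0$ be the sum of the summands that are not large. Both are additive functions of $u$. Put $B:=\lceil A^2\rceil$. Let $\Omega_0$ be the event on which

- no large summand exceeds $\xi_m$,
- at most $B$ summands are large, and
- $|S_0-\mathrm ES_0|\le Bh$.

By Markov's inequality and (1), $\mathrm P(\Omega_0^c)\le\zeta+A/B+\Lambda A/B^2\le K\delta$. On $\Omega_0$ we have $S^+=\xi\cdot N+S_0$.

Let $H'$ be a lower half-line. Consider the following inequalities in $(w_0,w)\in\mathbb R^{m+1}$, one for each $\nu\in\{0,\dots,B\}^m$:
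$$
w\cdot\nu\le w_0\ \text{ if }\xi\cdot\nu\in H',\qquad w\cdot\nu\ge w_0+1\ \text{ otherwise}.
$$
This finite system is solvable, with $w$ a large multiple of $\xi$. Apply Cramer's rule on a minimal face of the solution set and clear the denominator. This gives an integer solution with entries of size at most $(m+1)!\,B^{m+1}$. So all values $w\cdot\nu-w_0$ lie in $[-R,R]$, for an integer $R\ge2$ with $\log R\le\delta^{-K}$.

Take the $(2R+1)$-periodic function on $\mathbb Z$ that equals $1\{y\le0\}$ on $[-R,R]$. Its discrete Fourier coefficients have absolute sum at most $K\log R$. Compose it with the additive function $w\cdot N-w_0$. The result is a $\{0,1\}$-valued function $\chi_{H'}$ of $u$ with
$$
\|\chi_{H'}\|_\otimes\le\delta^{-K},\qquad\chi_{H'}=1_{H'}(\xi\cdot N)\ \text{ on }\Omega_0 .
$$

If $h=0$, put $f:=\chi_H$. On $\Omega_0$ we then have $|f-1_H(S)|=\Theta(S)-\Theta(S^+)$, and (10) finishes the proof.

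If $h>0$, let $\tau(y):=(1-|y|)_+$ and put
$$
f:=\sum_{l=-B}^B\tau\Big(\frac{S_0-\mathrm ES_0}h-l\Big)\,\chi_{H-\mathrm ES_0-lh}.
$$
The function $\tau$ is a characteristic function, and its integer translates sum to $1$. Hence $0\le f\le1$ and $\|f\|_\otimes\le\delta^{-K}$. On $\Omega_0$, $f$ is an average of values $1_H(S^++y)$ with $|y|<h$. Therefore, on $\Omega_0$,
$$
|f-1_H(S)|\le1\{|S-t|\le2h\}+\Theta(S)-\Theta(S^+).
$$
Now apply (8) and (10). The construction of $f$ did not involve $p$. ∎

*Proof of Lemma 4.4.* It suffices to treat $f=\prod_if_i$ with $|f_i|\equiv1$. Multiplying by constants of modulus one, we may assume $\int f_i\ge0$. Put
$$
\sigma_i^2:=\int|1-f_i|^2=2\Big(1-\int f_i\Big),\qquad\psi:=\sum_i\sigma_i^2 .
$$
Then $1-|\int f_i|^2\ge\sigma_i^2/2$. Let $\phi_i:=\int f_ir_i$. By (R1), $\mathrm E|\phi_i|^2\le1-\sigma_i^2/(2L)$. Since $|\phi_i|^\Lambda\le|\phi_i|$, condition (H) gives
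$$
|Q_rf|\le\prod_i(\mathrm E|\phi_i|)^{1/\Lambda}\le e^{-\psi/(4L\Lambda)}.
$$
The same holds for $r'$. This settles the case $\psi\ge\Lambda/\sqrt\varepsilon$.

Otherwise put $e_i:=\int(f_i-1)(r_i'-r_i)$ and $\phi_i^\theta:=\phi_i+\theta e_i$ for $\theta\in[0,1]$. We have $\mathrm Ee_i=0$, $\mathrm E|e_i|^2\le\varepsilon^2\sigma_i^2$ and $|\phi_i^\theta|\le1$. Kernels have mean one, so Jensen's inequality gives $\mathrm E|1-\phi_i^\theta|^2\le\sigma_i^2$. Now
$$
\frac{\mathrm d}{\mathrm d\theta}\prod_i\phi_i^\theta=\Big(\sum_ie_i\Big)\prod_j\phi_j^\theta+\sum_ie_i(1-\phi_i^\theta)\prod_{j\ne i}\phi_j^\theta .
$$
By (1) and the Cauchy–Schwarz inequality, the expected modulus of this derivative is at most $\varepsilon\sqrt{\Lambda\psi}+\varepsilon\psi\le2\Lambda\sqrt\varepsilon$. Integrate over $\theta$. ∎

*Proof of Lemma 4.5.* Put $R:=1/(12L^2\sqrt\Lambda\,\varepsilon)$ and $\varphi(z):=Q_{r+zD}f$. For real $z\in[-R,R]$, the functions $r_i+zD_i$ are kernels with values in $[1/(2L),2L]$. So $|\varphi(z)|\le3$ there.

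We next show that $|\varphi(z)|\le M$ for complex $|z|\le R$. Take $f_i,\sigma_i,\phi_i$ as in the preceding proof, and put $e_i:=\int(f_i-1)D_i$. Then $\mathrm Ee_i=0$, $|e_i|\le\varepsilon\sigma_i$ and $|1-\phi_i|\le L\sigma_i$. Also,
$$
1-|\phi_i|^2=\int|f_i-\phi_i|^2r_i\ge\frac{\sigma_i^2}{2L}.
$$
Since $2L|z|\varepsilon+|z|^2\varepsilon^2\le1/(4L)$, expanding the square gives
$$
|\phi_i+ze_i|^2\le1-\frac{\sigma_i^2}{4L}+2\operatorname{Re}(ze_i).
$$
By $1+x\le e^x$ and Hoeffding's lemma,
$$
\mathrm E|\phi_i+ze_i|^\Lambda\le\exp\Big(-\frac{\Lambda\sigma_i^2}{8L}+\frac{\Lambda^2|z|^2\varepsilon^2\sigma_i^2}2\Big)\le1 .
$$
Thus (H) gives $|Q_{r+zD}\prod_if_i|\le1$, and hence $|\varphi(z)|\le M$.

The function $\frac2\pi\big|\arg\frac{1+z}{1-z}\big|$ is harmonic in the upper and lower halves of the unit disc. It equals $0$ on the diameter and $1$ on the arcs, and it is at most $2|z|$. The maximum principle for the subharmonic function $\log|\varphi|$ gives
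$$
|\varphi(Rz)|\le3M^{2|z|}\qquad\text{for }|z|\le1 .
$$
So $|\varphi|\le3e^2$ on the disc of radius $R/\log M=1/(12L^2\Delta)\ge1$. Both claims follow from Schwarz's lemma, applied to $\varphi-\varphi(0)$ at the point $1$. ∎

*Proof of Lemma 4.6.* We drop the column index and put $m:=n-2$. Recall that $x$ is an i.i.d. uniform sample independent of $r^0$.

Part (a). Let $s:=2+1/L$. By (3), $T_xg(w)$ is the average of the numbers $n(n-1)\int_{J_a}g$ with weights $\omega_a(w)$. For $g\ge0$, the inequalities of Jensen and Hölder give
$$
\int(T_xg)^s\le\sum_a(n^2|J_a|)^{s-1}\int_{J_a}g^s .
$$
The cell $J_a$ containing a fixed point $u$ has area at most the product of the spacings of $x$ that contain $u_1$ and $u_2$. Each of these spacings exceeds $y\in(0,1)$ with probability at most $2(1-y/2)^m$. Therefore
$$
\mathrm E\int r^s\le K\,\mathrm E\int(r^0)^s\le K . \tag{13}
$$

The variables $A_a:=n(n-1)|J_a|$ have mean one. Each $|J_a|$ is a product of two different spacings, or half the square of one spacing. The indices of these spacings are $\min(a_1,a_2)$ and $\max(a_1,a_2)-1$. Uniform spacings $\ell_j$ satisfy
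$$
\mathrm E\prod_j\ell_j^{k_j}=\frac{m!\,\prod_jk_j!}{(m+\sum_jk_j)!}.
$$
Hence $\operatorname{Var}A_a\le K$, and $\operatorname{Cov}(A_a,A_{a'})\le0$ if $|a_j-a'_l|\ge2$ for all $j,l$. Bounding the largest binomial probability, we get
$$
\operatorname{Var}T_x1(w)=\sum_{a,a'}\omega_a(w)\omega_{a'}(w)\operatorname{Cov}(A_a,A_{a'})\le K\sum_{j=1}^2\big(nw_j(1-w_j)\big)^{-1/2}.
$$
Thus $\mathrm E\|T_x1-1\|_1\le Kn^{-1/4}$. For a Lipschitz function $g$, Lemma 2.2(a) gives
$$
\mathrm E\|T_xg-g\,T_x1\|_1\le\int\mathrm E|g(\tilde w)-g(w)|\,\mathrm dw\le Kn^{-1/2}\operatorname{Lip}(g).
$$

Let $g$ be the convolution of $r^0$ with a smooth mollifier of width $y\le1$. Then $\|g\|_\infty+\operatorname{Lip}(g)\le Ky^{-3}$, and (R3) gives $\mathrm E\|g-r^0\|_1\le Ky^{1/L}$. As $T_x$ is an $L^1$ contraction,
$$
\mathrm E\|r-r^0\|_1\le\mathrm E\|T_xr^0-r^0\|_1\le K\big(y^{1/L}+y^{-3}n^{-1/4}\big).
$$
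Take $y=n^{-1/16}$ and interpolate with (13). This gives the $L^2$ bound.

Condition (R1) bounds the norm of $g\mapsto\int gp$ on centred functions by $\sqrt{1-1/L}$. The operator belonging to $r^0$ is the tensor square of this map, so it obeys the same bound on centred functions. The operator belonging to $r$ differs from it by at most $Kn^{-c}$ in norm. Together with (13), this proves admissibility.

Part (b). The first bound follows from $r^1=\bar Tr^0$, Lemma 2.2(a) and Taylor's formula.

For the second bound we transform $x$ into a uniform sample independent of $\mathbf Y$. For $k\ge3$, put
$$
h_k(u):=\frac{(1-u)\,p(u\mid Y^{(k)})}{\int_u^1p(v\mid Y^{(k)})\,\mathrm dv}.
$$
By (S), we have $L^{-2}\le h_k\le L^2$, $|h_k'|\le K$ and $|h_k(u)-1|\le K(1-u)$. Let $\bar h(u)$ be the average of $h_k(u)$ over those $k\ge3$ with $U^{(k)}\ge u$, and let $\bar h(u):=1$ if there are none. Define
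$$
\chi(u):=1-\exp\Big(-\int_0^u\frac{\bar h(v)}{1-v}\,\mathrm dv\Big).
$$
This is an increasing homeomorphism of $(0,1)$. Almost everywhere,
$$
\chi'(u)=\bar h(u)\exp\int_0^u\frac{1-\bar h(v)}{1-v}\,\mathrm dv\ \in[1/K,K]. \tag{14}
$$

Write $x_1<\dots<x_m$ for the points of $x$, and put $x_0:=0$. Condition on $\mathbf Y$ and on the positions and labels of the first $j$ points. The remaining points are then independent, with hazard rates $h_k(v)/(1-v)$ on $(x_j,1)$. So
$$
(m-j)\int_{x_j}^{x_{j+1}}\frac{\bar h(v)}{1-v}\,\mathrm dv
$$
is conditionally standard exponential. By Rényi's representation of order statistics, $\chi(x)$ is an ordered uniform sample independent of $\mathbf Y$.

Put $\eta:=\sqrt{(\log n)/n}$. For fixed $u$, the variables $(h_k(u)-1)1\{U^{(k)}\ge u\}$ are independent and bounded by $K(1-u)$. They are centred because $\mathrm Ep(u)=1$. Apply Hoeffding's inequality at the multiples of $1/n$, and apply the Dvoretzky–Kiefer–Wolfowitz inequality to $x$. Outside an event $\Omega_1$ of probability at most $K_bn^{-b-3}$, two things hold:

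- the empirical distribution function of $x$ is within $K_b\eta$ of the identity;
- at every multiple $u$ of $1/n$,
$$
\Big|\frac1m\sum_{k\ge3}(h_k(u)-1)1\{U^{(k)}\ge u\}\Big|\le K_b\eta(1-u).
$$

The first fact and $|h_k'|\le K$ extend the second to all $u\le1-\eta$, with a larger constant. If $1-u$ exceeds a large multiple of $\eta$, then at least $m(1-u)/2$ points lie above $u$. Together with $|\bar h(u)-1|\le K(1-u)$, this gives
$$
|\bar h(u)-1|\le K_b\min(\eta,1-u)\qquad\text{for all }u.
$$
By (14), $\|\chi'-1\|_\infty\le K_b\varepsilon_n$ outside $\Omega_1$.

Let $\tilde r$ be the image of the density $r^0$ under $(u_1,u_2)\mapsto(\chi(u_1),\chi(u_2))$. Then $\|\tilde r-r^0\|_\infty$ is always at most $K$, and it is at most $K_b\varepsilon_n$ outside $\Omega_1$. Since $\chi$ preserves ranks, $T_xr^0=T_{\chi(x)}\tilde r$. Since $\chi(x)$ is independent of $\mathbf Y$,
$$
\mathrm E[T_{\chi(x)}r^0\mid\mathbf Y]=r^1,\qquad\mathrm E[T_{\chi(x)}1\mid\mathbf Y]=1 .
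$$
Positivity of $T$ and (3) now give
$$
\|r-r^1\|_\infty\le K_b\varepsilon_n+Kn^2\,\mathrm P(\Omega_1\mid\mathbf Y).
$$
By Markov's inequality, $\mathrm P(\Omega_1\mid\mathbf Y)$ exceeds $n^{-3}$ with probability at most $K_bn^{-b}$. ∎

## 5 Examples

We begin with the models covered by Theorem 4.2 and then turn to Gauss copulas.

**Remark 5.1.** Let each $Y_i$ be uniform, and let $p_i(u\mid y)$ be a bivariate copula density. Condition (S) holds if these densities are uniformly positive and uniformly bounded in $C^2$ on the closed square. Examples are Frank and Plackett densities with parameters in a compact set.

If the $Y_i$ are joined by a Gauss copula with matrix $\Gamma$, Theorem 4.2 applies with $\Lambda=\lambda_{\max}(\Gamma)$. For an arbitrary joint law of the $Y_i$ it applies with $\Lambda=d$, so that $n/\log^7n\gg d$ is sufficient for consistency.

Gauss copulas have unbounded densities, so they require Theorem 4.1. Parts (b) and (c) below show that a power of the largest eigenvalue is needed, and that the exponent $1/2$ is no longer available.

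**Proposition 5.2.** *Let $C$ be the Gauss copula with correlation matrix $\Sigma$.*

(a) *For each $\sigma>0$ there are $K,c>0$ such that $\lambda_{\min}(\Sigma)\ge\sigma$ implies*
$$
\mathrm E\|G_n^*-G\|_\infty\le K\lambda_{\max}(\Sigma)\,n^{-c}
$$
*for all $d$, all $n\ge2$ and all margins.*

(b) *Let all correlations equal $\rho\in(0,1)$, and let $n\le d^\beta$ with $0<\beta<1-\rho$. Then there are Bernoulli margins for which $\mathrm E\|G_n^*-G\|_\infty\to1$ as $d\to\infty$.*

(c) *Let $C$ consist of independent pairs with correlation $\rho\in(0,1)$. Then, as $n\to\infty$,*
$$
\sup_{d,\,F_1,\dots,F_d}\mathrm E\|G_n^*-G\|_\infty\ge n^{-\frac{1-\rho^2}{2(1+\rho^2)}-o(1)} .
$$

*Proof.* Part (a). We may assume $\sigma\le1/2$. Put $\rho:=1-\sigma$ and $\Gamma:=(\Sigma-\sigma I)/\rho$. Then
$$
U_i=\Phi\big(\sqrt\rho\,Y_i+\sqrt{1-\rho}\,\xi_i\big),
$$
where $Y\sim\mathcal N(0,\Gamma)$ and the $\xi_i$ are standard normal, independent of each other and of $Y$. By Remark 2.1(c), (H) holds with $\Lambda=2\lambda_{\max}(\Sigma)$.

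The kernel is a bivariate Gauss copula density with correlation $\sqrt\rho$. Its maximal correlation is $\sqrt\rho$, which gives (R1). A Gaussian integral shows that it belongs to $L^s$ for $s<1+1/\sqrt\rho$, which gives (R2).

With $z=\Phi^{-1}(u)$, we have $\partial_z\log p=\sqrt\rho\,(Y_i-\sqrt\rho\,z)/(1-\rho)$. Hence
$$
\mathrm E|p'(u)|\le K/\Phi'(z)\le K/\min(u,1-u).
$$
Points within $2|x|$ of the endpoints contribute at most $K|x|$ to the left side of (R3). For small $x$, the other points contribute at most $K|x|\log(1/|x|)$. So (R3) holds, and Theorem 4.1 applies.

Part (b). Use one common factor. Gaussian tail estimates give
$$
\pi(x\mid y):=\mathrm P(U_i>1-x\mid Y=y)=x^{1/(1-\rho)+o(1)}
$$
as $x\to0$, locally uniformly in $y$. Choose $b$ with $1-\rho<b<1-\beta\rho/(1-\rho)$. Put $x:=d^{-b}$ and $q_i(u):=1\{u>1-x\}$. Then $d\,\pi(x\mid Y)\to0$, so $G(0)\to1$.

Let $x':=1/(n\log d)$. The sum $\sum_{k\ge2}\pi(x'\mid Y^{(k)})$ has mean at most $1/\log d$, so it is below $1/2$ with probability tending to one. In that case the first row has rank $n$ in a given column with conditional probability at least $\pi(x'\mid Y^{(1)})/2$. Independently, $V_i^{(n:n)}>1-x$ with probability at least $nx/2$. Thus, with probability tending to one,
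$$
d\,\mathrm P(W_i^{(1)}>1-x\mid\mathbf Y)\ge d^{\,1-b-\beta\rho/(1-\rho)-o(1)}\to\infty .
$$
The columns are conditionally independent, so $\mathrm EG_n^*(0)\to0$.

Part (c). Put $b:=2\rho/(1+\rho^2)$ and fix $1<a_1<a_2<b/\rho$. Let $x_j:=n^{-a_j^2}$ and $y:=n^{-b^2}$. The bivariate Gaussian tail estimate gives
$$
\pi_j:=\mathrm P(U_2\le y\mid U_1\le x_j)=n^{-(b-\rho a_j)^2/(1-\rho^2)+o(1)}.
$$
In particular, $\pi_2/\pi_1\to\infty$. Define $\pi_j^*$ in the same way for a synthetic row.

The variables $W_1$ and $W_2$ are conditionally independent given the rank $R_1$, and
$$
\mathrm P(R_1=a\mid W_1=w)=\binom{n-1}{a-1}w^{a-1}(1-w)^{n-a}.
$$
Since $nx_1\to0$, for large $n$ and $w\le w'\le x_1$ this probability is at most twice its value at $w'$. Hence $\pi_2^*\le2\pi_1^*$. For large $n$, it follows that $|\pi_j^*-\pi_j|\ge\pi_1$ for at least one $j$.

For that $j$, give every pair the margins
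$$
q_1(u)=-x_j^{-1/2}1\{u\le x_j\},\qquad q_2(u)=-y^{-1/2}1\{u\le y\}.
$$
True and synthetic pair sums have equal means. Their variances are at most $4$ and differ by at least $2\pi_1\sqrt{x_2/y}$.

Fix $n$ and let $d\to\infty$. The central limit theorem gives
$$
\liminf_{d\to\infty}\|\mathrm EG_n^*-G\|_\infty\ge c\,\pi_1\sqrt{x_2/y},
$$
with an absolute constant $c$. As $a_1,a_2\downarrow1$, the exponent of $1/n$ in this bound tends to
$$
\frac{(b-\rho)^2}{1-\rho^2}+\frac{1-b^2}2=\frac{1-\rho^2}{2(1+\rho^2)} .
$$
This proves the claim. ∎

For instance, the matrix $\Sigma_{ij}=\rho^{|i-j|}$ with $|\rho|<1$ has all its eigenvalues between $(1-|\rho|)/(1+|\rho|)$ and the reciprocal of this number. By part (a), the sample size needed for a given accuracy depends only on $\rho$.

## 6 Conclusions

For regular factor copulas and independent marginal samples, the error of the Iman–Conover sum distribution is controlled by the effective dimension $\Lambda$, whatever the margins and the number of risks. For uniformly positive and smooth kernels, the worst-case error is $\sqrt{\Lambda/n}$ up to logarithms when $\Lambda\le n$. For Gauss copulas with eigenvalues bounded above and away from zero, it decays polynomially in $n$, uniformly in $d$.

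Large portfolios also reveal distinctions that do not appear in the fixed-dimensional results of Mainik (2015). Sums behave better than general monotone aggregation functions. Tail dependence within independent pairs can force $n$ to grow at least linearly in $d$. Positively correlated Gauss pairs lose the rate $n^{-1/2}$ once their number is unrestricted.

The exponent $c$ produced by the proof of Theorem 4.1 is small, and the optimal exponent for Gauss copulas is not determined here. We also do not know whether the logarithms in Theorem 4.2 can be removed. The lower bounds concern the Iman–Conover estimator, and they do not exclude other estimators that do better for large $\Lambda$.
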